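# Elementwise Finite-time Sparse Recovery Can Lose Uniqueness on Time-varying Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yu, Zheng and Barbot accelerated the Locally Competitive Algorithm (LCA) by applying a signed power of exponent $\alpha\in(0,1)$ to each residual, and suggested the resulting finite-time network for time-varying signals. We show that such a signal need not determine the output of the network. For dictionaries on which basis pursuit recovers all $s$-sparse vectors, we give a necessary and sufficient condition for $s$-sparse trajectories to be unique under all continuous inputs. The condition is the same for every continuous, odd, strictly increasing elementwise gain that permits finite-time convergence. Up to a factor of two, it is scaled diagonal dominance of the $s\times s$ Gram submatrices. When it fails, one input produces two trajectories from rest that report different supports. For the signed power, this input can be of Hölder class $C^{1/(1-\alpha)}$. For such dictionaries with $N\ge 10M$ unit columns, uniqueness therefore requires $M\ge (s-1)^{3/2}/8$ measurements. For random dictionaries the requirement is $s^2$ up to a logarithm, whereas LCA tracks with $O(s\log(N/s))$ measurements.

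**Index Terms**—Sparse Recovery, Dynamical System, Finite-time Convergence, Nonuniqueness, Measurement Lower Bound

## I. INTRODUCTION

Sparse Recovery (SR) estimates a vector $x\in\mathbb R^N$ with at most $s$ nonzero entries from measurements $y=\Phi x+\varepsilon\in\mathbb R^M$. A standard estimate is the solution of

$$\min_x\ \tfrac12\|y-\Phi x\|_2^2+\lambda\|x\|_1,\qquad \lambda>0. \tag{1}$$

The LCA [2] is an analog network whose equilibria solve (1). Its convergence and contraction properties are studied in [3], [5]. It can also follow a moving signal: with a suitable threshold, the tracking bound of [4, Thm. 2] holds for $M$ of order $s\log(N/s)$ random measurements.

Yu, Zheng and Barbot [1] inserted a signed power in every node of LCA to obtain convergence in finite time. Fixed-time designs followed [6]–[8]. For constant measurements, uniqueness of trajectories is asserted in [1, Lemma 2]. In [1, Sec. VI] the same network is driven by a time-varying $y(t)$, with encouraging simulations. This paper determines how far uniqueness extends to that setting, and whether a better elementwise nonlinearity can extend it further.

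### A. Background on Finite-time Gains

Call $g:\mathbb R\to\mathbb R$ a *gain* if it is continuous, odd and strictly increasing. Nonzero solutions of $\dot w=-g(w)$ reach zero in finite time exactly when

$$\int_0^1\frac{dr}{g(r)}<\infty. \tag{2}$$

A gain satisfying (2) is a *finite-time gain*. Examples are $\lceil r\rfloor^\alpha=|r|^\alpha\operatorname{sgn}r$ with $0<\alpha<1$, and the fixed-time gains $\lceil r\rfloor^\alpha+\lceil r\rfloor^{\alpha'}$ with $\alpha'>1$.

These gains are not Lipschitz at zero. For a single node this is harmless. The right side of $\dot w=g(c(t)-w)$ decreases in $w$, so the distance between two solutions cannot grow, whatever the input $c$.

### B. Motivations

Since (1) is convex, one might expect the same of the whole network. However, a finite-time gain is much steeper near zero than at a typical nonzero point. A node whose input alternates rapidly between two nonzero levels therefore hardly responds to its neighbors, while an undisturbed node relaxes quickly. The input can thus decide which node is updated. By moving nodes across the threshold, it can also decide which neighbors that node sees.

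Such selective updates remove the cancellations on which the Restricted Isometry Property (RIP) relies, and they can double a small difference between two states. Under (2), infinitely many doublings at geometrically increasing scales fit into a finite time. Two trajectories can then separate from a common state.

Section II states the results and Section III proves the main ones. Section IV discusses related work and limitations. Section V gives examples, Section VI treats periodic signals, and Section VII concludes.

## II. SPARSE RECOVERY WITH AN ELEMENTWISE GAIN

### A. Preliminaries

Throughout, the columns $\phi_i$ of $\Phi$ have unit Euclidean norm, $2\le s\le N$, and $W=\Phi^T\Phi-I$. We write $W_S$ for a principal submatrix, $|W_S|$ for its entrywise absolute value, $\rho$ for the spectral radius, and $\|\cdot\|$ for the maximum norm. Put

$$\delta_s=\max_{|S|=s}\rho(W_S),\qquad \rho_s=\max_{|S|=s}\rho(|W_S|).$$

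Thus $\delta_s$ is the RIP constant. With $T_\lambda(u)=\max(|u|-\lambda,0)\operatorname{sgn}u$, the network is

$$\dot u=g\big(\Phi^Ty(t)-u-Wa\big),\qquad a=T_\lambda(u), \tag{3}$$

where $g$ and $T_\lambda$ act elementwise. Node $i$ is *active* if $a_i\ne0$. The choice $g(r)=r$ gives LCA, and $g(r)=\lceil r\rfloor^\alpha$ gives the system of [1], both with unit time constant. For continuous $y$, local $C^1$ solutions exist by Peano's theorem.

If $y=0$ and $\|u(0)\|<\lambda$, then (3) reads $\dot u_i=-g(u_i)$. So (2) is necessary for the state of any network (3) to converge in finite time.

**Definition 1.** System (3) is *well posed at sparsity $s$* if the following holds for every $T>0$ and every continuous $y$ on $[0,T]$. Whenever a solution $u$ has at most $s$ indices with $|u_i(t)|\ge\lambda$ at each time, it is the only solution with initial state $u(0)$.

LCA has a Lipschitz right side, so it is well posed for every dictionary.

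Call a support $S$ *recoverable* if $\Phi_S$ is injective and there is a *certificate* $h\in\mathbb R^M$ with

$$\Phi_S^Th=\mathbf 1,\qquad |\phi_j^Th|<1\quad(j\notin S). \tag{4}$$

This is equivalent to unique recovery, by basis pursuit, of the vectors that are positive on $S$ and zero elsewhere [9, Thm. 4.30]. The least-squares candidate for $h$ is $h_S=\Phi_S(\Phi_S^T\Phi_S)^{-1}\mathbf 1$.

**Assumption 1.** Every support of size $s$ is recoverable.

This holds whenever basis pursuit recovers all $s$-sparse vectors, for instance when $\delta_{2s}<1/3$ [9, Thm. 6.9].

### B. Main Results

**Definition 2.** For $i\in S$ and $J\subseteq S\setminus\{i\}$, the *masked update* $R_{i,J}$ is the linear map of $\mathbb R^S$ that replaces $z_i$ by $-\sum_{j\in J}W_{ij}z_j$ and keeps the other coordinates. The support $S$ is *tame* if the set of all finite products of its masked updates is bounded. Otherwise it is *amplifying*.

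**Theorem 1 (Exact criterion).** *Let $g$ be a finite-time gain and let Assumption 1 hold. Then (3) is well posed at sparsity $s$ if and only if every support of size $s$ is tame. In particular, $\rho_s\le1$ is sufficient and $\rho_s\le2$ is necessary.*

The criterion involves neither $g$ nor $\lambda$. Its necessity comes from the following construction.

**Theorem 2 (Branching from rest).** *Let $g$ be a finite-time gain. Let $S$ be amplifying and recoverable, with certificate $h$. Put $\varepsilon=\lambda(h-h_S)$ and $t_*=\int_0^\lambda dr/g(r)$. There are $T>t_*$ and a continuous signal $x(t)$, supported on $S$ and constant on $[0,t_*]$, such that (3) with $y=\Phi x+\varepsilon$ has two solutions $u^\pm$ on $[0,T]$ with the following properties.*

1. *Both start at $0$, they agree on $[0,t_*]$, and $|u_j^\pm(t)|<\lambda$ for all $j\notin S$ and all $t$.*
2. *At a sequence of times $t_k\downarrow t_*$, a fixed node is active in $u^+$ and inactive in $u^-$.*
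3. *If $g(r)=\lceil r\rfloor^\alpha$ and $\beta=1/(1-\alpha)$, then $x$ can be chosen smooth on $(t_*,T]$ and such that, for some positive constants $C_m$ and $c$,*
$$\|x^{(m)}(t)\|\le C_m(t-t_*)^{\beta-m}\quad(m\ge1),\qquad \|a^+(t_k)-a^-(t_k)\|\ge c\,(t_k-t_*)^\beta .$$

**Remark 1.** The noise $\varepsilon$ is constant, and it is zero when $h_S$ serves as the certificate. In part 3, $x$ is of class $C^\beta$, read as $C^{\beta-1,1}$ for integer $\beta$. For the value $\alpha=1/2$ used in [1], the signal has bounded acceleration.

**Remark 2.** The separation rate in part 3 is the largest possible. The difference $\xi$ of any two solutions satisfies $\|\dot\xi\|\le C\|\xi\|^\alpha$, so $\xi(t_*)=0$ implies $\|\xi(t)\|=O((t-t_*)^\beta)$.

**Theorem 3 (Measurement lower bound).** *Let $g$ be a finite-time gain, let Assumption 1 hold, and let $N\ge10M$. If (3) is well posed at sparsity $s$, then*

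$$M\ge\tfrac18(s-1)^{3/2}.$$

*If in addition $\max_{i,j}|W_{ij}|\le\mu/\sqrt M$ for some $\mu>0$, then $M\ge(s-1)^2/(16\mu^2)$.*

**Theorem 4 (Random dictionaries).** *Let the columns of $\Phi$ be independent and uniform on the unit sphere. There is an absolute constant $C$ for which the following hold.*

1. *Suppose $Cs\ln N\le M\le(s-1)^2/27$, and fix $S$ of size $s$. With probability at least $1-2/M-2/N$, Theorem 2 applies to $S$ with $\varepsilon=0$, for every finite-time gain.*
2. *Suppose $M\ge6s^2\ln N$. With probability at least $1-1/N$, system (3) is well posed at sparsity $s$ for every gain.*

## III. UNIQUENESS AND BRANCHING

Theorems 1 and 2 are proved in four steps. We first treat tame supports. We then reduce (3) to a system near the threshold, and show that the input can make this system execute a prescribed list of updates. Finally we concatenate infinitely many such lists. Theorem 3 follows in Section III-E, and Theorem 4 is proved in the Appendix.

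### A. Tame Supports

**Lemma 1.** *If $\rho(|W_S|)\le1$, then $S$ is tame. If $\rho(|W_S|)>2$, then $S$ is amplifying.*

*Proof.* Consider the graph on $S$ whose edges are the pairs with $W_{ij}\ne0$. In the first case, the Perron vectors of its components give a strictly positive $q$ with $|W_S|q\le q$. Every masked update preserves the box $\{z:|z|\le q\}$, so the products are bounded.

In the second case, take $q\ge0$, $q\neq0$, with $|W_S|q=\rho q$, and suppose $|z|\ge q$ entrywise. Split the terms $W_{ij}z_j$ by sign, and let $J$ index the group with the larger absolute sum. Then

$$|(R_{i,J}z)_i|\ge\tfrac12\sum_j|W_{ij}||z_j|\ge\tfrac\rho2q_i\ge q_i .$$

Updating each node once in this way gives $|z|\ge(\rho/2)q$. Repeating the sweep gives unbounded growth. ∎

**Lemma 2.** *If every support of size $s$ is tame, then (3) is well posed at sparsity $s$ for every gain.*

*Proof.* Let $u$ be as in Definition 1, and let $v$ be a different solution with $v(0)=u(0)$. Let $t_0<T$ be the largest time up to which they agree. Choose $S$ of size $s$ containing every $i$ with $|u_i(t_0)|\ge\lambda$. On some interval $[t_0,t_1]$ with $t_1>t_0$, the nodes outside $S$ are inactive in both solutions.

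Define the norm $\|z\|_*=\sup_R\|Rz\|$, where $R$ ranges over the identity and all products of masked updates of $S$. Every $R_{i,J}$ is nonexpansive in this norm.

Put $\xi=u_S-v_S$ and fix $t\in[t_0,t_1)$. We have $T_\lambda(u_j)-T_\lambda(v_j)=p_j\xi_j$ with $p_j\in[0,1]$. Let $Q_i$ be the map that replaces $\xi_i$ by $-\sum_jW_{ij}p_j\xi_j$. It is a convex combination of the maps $R_{i,J}$, so it is nonexpansive. Since $g$ is increasing, there are finite numbers $d_i\ge0$ with

$$\dot\xi=\sum_{i\in S}d_i\,(Q_i\xi-\xi).$$

For small $\theta>0$, the vector $\xi+\theta\dot\xi$ is a convex combination of $\xi$ and the vectors $Q_i\xi$. The upper right derivative of the continuous function $\|\xi\|_*$ is therefore nonpositive at every $t$. Hence $\xi=0$ on $[t_0,t_1]$.

For $j\notin S$, both $u_j$ and $v_j$ now solve the same scalar equation $\dot w=g(c_j(t)-w)$, so they agree as well. This contradicts the choice of $t_0$. ∎

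### B. Reduction to the Threshold

From here to the end of Section III-D, $g$ is a finite-time gain and $S$ is recoverable. Given a control $b(t)\in\mathbb R^S$, use the signal supported on $S$ with

$$x_S(t)=(\Phi_S^T\Phi_S)^{-1}\big(\lambda\mathbf 1+b(t)\big),\qquad y=\Phi x+\lambda(h-h_S). \tag{5}$$

Write $z_+=\max(z,0)$ and consider the reduced system

$$\dot z=g\big(b(t)-F(z)\big),\qquad F(z)=z+W_Sz_+ . \tag{6}$$

**Lemma 3.** *There is $\eta_0\in(0,\lambda]$ with the following property. Let $b$ be continuous and zero on $[0,t_*]$. Let $z$ solve (6) on $[t_*,T]$ with $z(t_*)=0$, and suppose $\|b\|,\|z\|\le\eta_0$ throughout. Then (3), (5) has a solution with $u(0)=0$, with $u_S=\lambda\mathbf 1+z$ on $[t_*,T]$, and with $|u_j|<\lambda$ for $j\notin S$. Its restriction to $[0,t_*]$ does not depend on $z$.*

*Proof.* By (5), $y=\lambda h+\Phi_S(\Phi_S^T\Phi_S)^{-1}b$, so $\Phi_S^Ty=\lambda\mathbf 1+b$.

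On $[0,t_*]$, solve $\dot u_j=g(\lambda\phi_j^Th-u_j)$ from zero. By (4), each $u_j$ moves monotonically to $\lambda\phi_j^Th\in[-\lambda,\lambda]$ and arrives by time $t_*$. No node is active, so this solves (3).

After $t_*$, put $u_S=\lambda\mathbf 1+z$, so that $T_\lambda(u_S)=z_+$. For $j\notin S$, let $u_j$ solve

$$\dot u_j=g(c_j(t)-u_j),\qquad c_j=\phi_j^Ty-\sum_{k\in S}W_{jk}(z_k)_+=\lambda\phi_j^Th+O(\eta_0). \tag{7}$$

By (4), we can choose $\eta_0$ and $\lambda'\in(0,\lambda)$ so that $|c_j|\le\lambda'$ for all $j\notin S$. These nodes then stay in $[-\lambda',\lambda']$, and (6) and (7) together give (3). ∎

### C. Programming the Network

Let $U_i:\mathbb R^S\to\mathbb R^S$ replace $z_i$ by $-\sum_jW_{ij}(z_j)_+$. A *program* is a finite composition of translations and maps $U_i$. Every program is Lipschitz.

**Lemma 4.** *Suppose $S$ is amplifying. There is a node, labeled $1$, such that for every $L>0$ some program maps the two boxes*

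$$B^\pm=\{z:\|z\mp e_1\|\le\tfrac12\}$$

*to the points $\pm Le_1$, respectively.*

*Proof.* 1) On a set $\|z\|\le D$, each $R_{i,J}$ agrees with a program. Add $D$ to the coordinates in $J$, subtract $D$ from those outside $J\cup\{i\}$, and apply $U_i$. Then undo these shifts and add $D\sum_{j\in J}W_{ij}$ to coordinate $i$. It follows that every product of masked updates agrees with a program on any given bounded set.

2) Some matrix entry, say $(i,1)$, is unbounded over all products. Products are block diagonal with respect to the components of the graph in Lemma 1. Hence $i$ and $1$ lie in one component $S'$, and $S'$ is amplifying.

Let $\Lambda$ be the set of numbers $\gamma$ for which $\gamma e_1e_1^T$ is a product of masked updates. This set is closed under multiplication. The update $R_{j,\emptyset}$ erases coordinate $j$, so every $e_je_j^T$ is a product. So is

$$e_ke_k^TR_{k,\{j\}}e_je_j^T=-W_{kj}\,e_ke_j^T\qquad(k\neq j).$$

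Define the weight of a walk as the product of the numbers $-W_{kj}$ along it. Then $\Lambda$ contains the weight of every closed walk at node $1$. It also contains $\omega\,e_i^TRe_1$ for every product $R$, where $\omega\ne0$ is the weight of a fixed walk from $i$ to $1$. Thus $\Lambda$ is unbounded. By squaring, it contains arbitrarily large positive numbers.

3) The set $\Lambda$ contains a negative number. Otherwise all walks from $1$ to a given $j\in S'$ would have weights of one sign $\sigma_j$. This would give $-W_{jk}=\sigma_j\sigma_k|W_{jk}|$ on $S'$. Then $I-|W_{S'}|$ would be similar to the positive definite matrix $I+W_{S'}$, so $\rho(|W_{S'}|)<1$. By Lemma 1, $S'$ would be tame, a contradiction.

4) Let $\mathcal F$ be the set of functions $f$ such that, on each bounded set, $z\mapsto f(z_1)e_1$ agrees with a program. This set is closed under composition. It contains all translations and the maps $\theta\mapsto\gamma\theta$ for $\gamma\in\Lambda$.

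Let $j$ be a neighbor of node $1$. Erase all coordinates but the first, apply $U_j$ and then $R_{1,\{j\}}$, and erase coordinate $j$. This shows that $\theta\mapsto W_{1j}^2\theta_+$ belongs to $\mathcal F$. By step 3, so does $\psi(\theta)=-\kappa\theta_+$ for some $\kappa>0$.

Choose $\gamma\in\Lambda$ with $\gamma\ge4L/\kappa^2$. The function

$$f(\theta)=L+\psi\big(2L/\kappa+\psi(\gamma\theta)\big)$$

belongs to $\mathcal F$. It equals $-L$ for $\theta\le0$ and $L$ for $\theta\ge1/2$. ∎

The next lemma executes a program at a small amplitude $A$. One input serves all the initial states at once.

**Lemma 5.** *Let $P$ be a program, $K\ge1$ and $\epsilon\in(0,1]$. There is $C\ge1$ with the following property. For every $\eta>0$ and all sufficiently small $A>0$, there are a duration*

$$0<\tau\le CA/g(A/C) \tag{8}$$

*and a smooth control $b$, compactly supported in $(0,\tau)$ and with $\|b(t)\|\le\eta$, such that every solution of (6) with $\|z(0)\|\le KA$ extends to $[0,\tau]$ and satisfies*

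$$\|z(t)\|\le CA,\qquad \|z(\tau)-A\,P(z(0)/A)\|\le\epsilon A. \tag{9}$$

*Proof.* Suppose the lemma holds for $P_1$ and $P_2$, and let $L_2\ge1$ be a Lipschitz constant of $P_2$. Apply it to $P_1$ with parameters $(K,\epsilon/(2L_2))$, obtaining $C_1$. Apply it to $P_2$ with parameters $(C_1,\epsilon/2)$, obtaining $C_2$. Concatenating the controls proves it for $P_2\circ P_1$ with $C=C_1+C_2$.

It therefore suffices to treat a translation by $ce_i$ with $c\ne0$, and the map $U_i$, for which we set $c=0$. Put

$$\Omega=1+\max_{j\in S}\sum_{k\in S}|W_{jk}|,\quad C_0=\Omega K+|c|+2,\quad \epsilon'=\frac{\epsilon}{4\Omega},\quad C=\max\{C_0,4/\epsilon\}.$$

Note that $\|F(z)\|\le\Omega\|z\|$.

*Choice of the control.* A monotone function is differentiable almost everywhere. So there are $r_0\in(0,\eta)$ and $\ell<\infty$ with

$$|g(\pm r_0+e)-g(\pm r_0)|\le\ell|e|\qquad(|e|\le1). \tag{10}$$

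For the translation, take $\tau=|c|A/g(r_0)$ and $\bar b_i=r_0\operatorname{sgn}c$. For $U_i$, take $\tau=\Omega KA/g(\epsilon A/4)$ and $\bar b_i=0$.

In both cases (8) holds for $A\le r_0$. Also $\tau\to0$ as $A\to0$, because $r/g(r)\le\int_0^rdr'/g(r')$. Take $A$ so small that

$$A\le r_0,\qquad \Omega C_0A\le1,\qquad \ell\,\Omega C_0\tau\le\epsilon'/4 .$$

For $j\ne i$, let $\bar b_j$ be a square wave with values $\pm r_0$. Since $g$ is odd, the wave can be made fast enough that $|\int_0^tg(\bar b_j)|\le\epsilon'A/2$ on $[0,\tau]$.

Choose a smooth $b$, compactly supported in $(0,\tau)$ and with $\|b\|\le r_0$, that equals $\bar b$ outside a set of times of measure at most $\epsilon'A/(8g(r_0+1))$. In the case of $U_i$, keep $b_i\equiv0$.

*Estimates.* Consider any solution, for as long as $\|z\|\le C_0A$. For a coordinate with $|\bar b_j|=r_0$, use (10) at the times when $b=\bar b$, and the bound $|\dot z_j|\le g(r_0+1)$ at the other times. This gives

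$$\Big|z_j(t)-z_j(0)-\int_0^tg(\bar b_j)\Big|\le\ell\,\Omega C_0A\tau+\frac{\epsilon'A}4\le\frac{\epsilon'A}2. \tag{11}$$

Hence every coordinate $j\ne i$ stays within $\epsilon'A$ of its initial value. For the translation, (11) also shows that $z_i(t)$ is within $\epsilon'A$ of $z_i(0)+cAt/\tau$.

For $U_i$, we have $\dot z_i=g(m(t)-z_i)$, where $m(t)=-\sum_jW_{ij}(z_j(t))_+$. Since $W_{ii}=0$,

$$|m(t)-m(0)|\le\Omega\epsilon'A=\epsilon A/4 .$$

Whenever $|z_i-m(0)|\ge\epsilon A/2$, the coordinate $z_i$ thus moves toward $m(0)$ at speed at least $g(\epsilon A/4)$. Its initial distance from $m(0)$ is at most $\Omega KA$. By time $\tau$ that distance is at most $\epsilon A/2$.

In both cases these estimates give $\|z(t)\|\le(C_0-1)A$. The bound $C_0A$ is therefore never reached, the solution extends to $[0,\tau]$, and (9) holds. ∎

### D. Branching in Finite Time

*Proof of Theorem 2.* Take the program of Lemma 4 with $L=2$, and apply Lemma 5 with $K=3/2$ and $\epsilon=1$. The resulting control sends every solution starting in $AB^\pm$ into $2AB^\pm$, with the same sign.

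Let $A_k=2^{-k}A_0$, with $A_0$ small and $CA_0\le\eta_0$. For $k\ge1$, choose such a control $b_k$ at amplitude $A_k$, with duration $\tau_k$. The constant $C$ does not depend on $\eta$, so we can arrange that $\sup_t\|b_k(t)\|$ is at most $\eta_0$ and tends to zero. With $r_k=A_k/C$, (8) and (2) give

$$\sum_{k\ge1}\tau_k\le C^2\sum_{k\ge1}\frac{r_k}{g(r_k)}\le2C^2\sum_{k\ge1}\int_{r_k/2}^{r_k}\frac{dr}{g(r)}<\infty .$$

Set $t_k=t_*+\sum_{n>k}\tau_n$ and $T=t_0$. Let $b=0$ on $[0,t_*]$ and $b(t)=b_k(t-t_k)$ on $[t_k,t_{k-1}]$. This control is continuous, and it is smooth after $t_*$. Define $x$ by (5).

Fix a sign. For each $n$, choose a solution of (6) on $[t_n,T]$ that starts at $\pm A_ne_1$. It lies in $A_kB^\pm$ at time $t_k$ for $0\le k\le n$. Its norm on $[t_k,t_{k-1}]$ is at most $CA_k$.

These solutions have uniformly bounded derivatives. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges locally uniformly on $(t_*,T]$. The limit $z^\pm$ solves (6) and satisfies the same inclusions and bounds.

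As $t\downarrow t_*$ we have $z^\pm\to0$, and hence $\dot z^\pm\to0$ by (6). So $z^\pm$ extends to a $C^1$ solution with $z^\pm(t_*)=0$. Lemma 3 now gives $u^\pm$ and part 1. Part 2 follows from

$$z_1^+(t_k)\ge A_k/2,\qquad -\lambda\le z_1^-(t_k)\le-A_k/2. \tag{12}$$

For part 3, let $g(r)=\lceil r\rfloor^\alpha$. For every $\nu>0$, system (6) is invariant under

$$\big(z(t),b(t)\big)\mapsto\big(\nu z(t/\nu^{1-\alpha}),\ \nu b(t/\nu^{1-\alpha})\big). \tag{13}$$

We may therefore take $b_k$ to be the copy of $b_1$ with $\nu=2^{1-k}$. On $[t_k,t_{k-1}]$, the quantity $t-t_*$ is then comparable to $A_k^{1-\alpha}$, and $\|b^{(m)}\|=O(A_k^{1-m(1-\alpha)})$. Together with (5) and (12), this gives both estimates. ∎

*Proof of Theorem 1.* Sufficiency is Lemma 2. If a support of size $s$ is amplifying, it is recoverable by Assumption 1, and the solutions in Theorem 2 violate Definition 1. The bounds on $\rho_s$ follow from Lemma 1. ∎

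### E. Number of Measurements

*Proof of Theorem 3.* By Theorem 1, $\rho_s\le2$. Hence $\mathbf 1^T|W_S|\mathbf 1\le2s$ for every support of size $s$. Averaging over these supports gives

$$\sum_{i,j}|W_{ij}|\le\frac{2N^2}{s-1}. \tag{14}$$

Fix $i$, and let $S$ consist of $i$ and the $s-1$ other indices with the largest $|W_{ij}|$. Each row of the symmetric matrix $|W_S|$ has Euclidean norm at most $2$. So the squares of these $s-1$ entries sum to at most $4$, and every remaining entry in row $i$ of $|W|$ is at most $2/\sqrt{s-1}$. Summing over $i$ and using (14),

$$\sum_{i,j}W_{ij}^2\le4N+\frac{4N^2}{(s-1)^{3/2}}. \tag{15}$$

The matrix $\Phi^T\Phi$ has trace $N$ and rank at most $M$. As in Welch's bound [10], it follows that

$$\sum_{i,j}W_{ij}^2\ge\frac{N^2}M-N. \tag{16}$$

Together, (15) and (16) give $1/M\le5/N+4(s-1)^{-3/2}$. Since $5/N\le1/(2M)$, the first claim follows.

Under the coherence bound, (14) and (16) give $N^2/(2M)\le2\mu N^2/((s-1)\sqrt M)$. This is the second claim. ∎

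## IV. DISCUSSIONS

Among concave gains, condition (2) marks the exact boundary.

**Corollary 1.** *Let Assumption 1 hold, let $\rho_s>2$, and let the gain $g$ be concave on $[0,\infty)$. Then (3) is well posed at sparsity $s$ if and only if $g$ is not a finite-time gain.*

*Proof.* Concavity and oddness give $|g(p)-g(q)|\le2g(|p-q|)$. If (2) fails, Osgood's criterion [11] gives uniqueness. If (2) holds, apply Theorem 1. ∎

Several ingredients have classical antecedents. The spectral radius of the absolute iteration matrix governs asynchronous relaxation in the theorem of Chazan and Miranker [12]. System (3) has no delays or external scheduler, and the signal itself produces the asynchronous behavior. Changing an effective nonlinearity by a fast oscillation is the idea of dither [13]. The norm in Lemma 2 is the construction of Rota and Strang [14].

The closest analogue that we know is the Skorokhod reflection problem. There, uniqueness follows from a spectral condition on an absolute matrix, or from an invariant convex set [15]. Counterexamples are built by concatenating rescaled amplification cycles. They go back to Mandelbaum and to Bernard and El Kharroubi; see Bass and Burdzy [16]. Section III-D uses the same concatenation idea. Nonuniqueness is also known for doubly nonlinear evolution equations; see [17, Sec. 3]. Our contribution is to realize amplification in a recovery network with symmetric weights and a convex objective, for every finite-time gain, and to derive the exact criterion and its measurement cost.

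The results concern worst-case signals, which keep the nodes of $S$ near the threshold. The separation can be small compared with the oscillation of the input, and no large tracking error is claimed. The constant-input statements of [1] are not contradicted. The discontinuous case $\alpha=0$ is not covered, and neither are systems that normalize the whole residual vector, such as [7], [8].

## V. EXAMPLES

In each example $M=N=s$ and $\Phi=(I+W)^{1/2}$ is invertible. Assumption 1 holds with $h=h_S$, so branching occurs without noise.

### A. Three Nodes

Let $W_{ij}=3/4$ for $i\ne j$, and start from $z_1=z_2=1$. The update $R_{3,\{1,2\}}$ gives $z_3=-3/2$. The updates $R_{1,\{3\}}$ and $R_{2,\{3\}}$ then give $z_1=z_2=9/8$. Repetition shows that the support is amplifying. By Lemma 1, supports of size two are always tame, so three nodes is the minimum.

### B. Sharpness of the Sufficient Condition

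Let $s\ge4$ be even. Take a ring with $W_{i,i+1}=-w$ for $i<s$ and $W_{1s}=w$, where

$$\frac1{\cos(\pi/(s+1))}<2w<\frac1{\cos(\pi/s)} .$$

The eigenvalues of $W$ are $-2w\cos((2k+1)\pi/s)$, so $\delta_s=2w\cos(\pi/s)<1$. This is the RIP assumption of [1].

Use the masks that omit only the edge $\{1,s\}$, and put $q_i=\sin(i\pi/(s+1))$. One sweep turns $z\ge q$ into $z\ge2w\cos(\pi/(s+1))\,q$, so the support is amplifying. Since $\rho_s=2w\to1$ as $s\to\infty$, the constant $1$ in Theorem 1 cannot be increased.

### C. The Required RIP Constant

Every row sum of $|W_S|$ is at most $\sqrt{s-1}\,\delta_s$. Hence $\delta_s\le1/\sqrt{s-1}$ guarantees well-posedness.

Conversely, let $s-1$ be a prime congruent to $1$ modulo $4$. Paley's construction [18] gives a symmetric $s\times s$ matrix $H$ with zero diagonal, entries $\pm1$ elsewhere, and $H^2=(s-1)I$. For $W=\delta H/\sqrt{s-1}$ we have $\delta_s=\delta$ and $\rho_s=\delta\sqrt{s-1}$. Branching therefore occurs whenever $2/\sqrt{s-1}<\delta<1$.

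For these $s$, the best RIP condition is determined within a factor of two. In particular, no positive bound on $\delta_s$ that is independent of $s$ suffices. The order $s^{-1/2}$ is the one that [1] regards as a drawback of orthogonal matching pursuit.

## VI. EXTENSION TO PERIODIC SIGNALS

Suppose two LCA trajectories have the same input and keep their active sets in a support $S$ of size $s$. Their difference $\xi$ on $S$ satisfies

$$\tfrac{d}{dt}\|\xi\|_2^2\le-2(1-\delta_s)\|\xi\|_2^2 .$$

So their outputs merge exponentially when $\delta_s<1$. A finite-time gain can destroy this property even for smooth inputs.

**Theorem 5.** *Under the hypotheses of Theorem 2, and with the same $\varepsilon$, there are a $C^\infty$ signal $x$ supported on $S$ with some period $\tau$, a number $A>0$, a node (labeled $1$), and nonempty open sets $O^\pm\subset\mathbb R^N$ with the following properties. Solutions starting in $O^+\cup O^-$ never activate a node outside $S$. For all integers $n\ge0$, those starting in $O^+$ have $a_1(n\tau)\ge A/2$, and those starting in $O^-$ have $a_1(n\tau)=0$. For the signed power, $\sup_t\|\dot x(t)\|$ can be made arbitrarily small, with $A$ reduced accordingly.*

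*Proof.* Use Lemma 4 with $L=1$, and Lemma 5 with $K=3/2$, $\epsilon=1/2$, $\eta=\eta_0$ and $CA<\eta_0$. Extend the control periodically and define $x$ by (5). Over one period, (6) maps each box $AB^\pm$ into itself.

Let $O^\pm$ be the interior of the set on which $z=u_S-\lambda\mathbf 1\in AB^\pm$ and $|u_j|\le\lambda'$ for $j\notin S$. As long as $\|z\|\le\eta_0$ and the outside nodes are inactive, equations (6) and (7) hold. They give $\|z\|\le CA<\eta_0$ and $|u_j|\le\lambda'<\lambda$, so this situation persists for all time. The claims about $a_1$ follow from the invariance of the boxes.

For the signed power, the rescaling (13) multiplies $\dot x$ by $\nu^\alpha$ and $A$ by $\nu$. ∎

## VII. CONCLUSION

Under Assumption 1, an elementwise finite-time gain keeps sparse trajectories unique for all continuous inputs exactly when the masked updates of each support have bounded products. For dictionaries with $N\ge10M$, this requires at least order $s^{3/2}$ measurements. For random dictionaries it requires order $s^2$, up to a logarithm. No other finite-time gain in (3) avoids this cost.

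Two questions remain open. The first is whether the exponent $3/2$ can be raised to $2$ for all such dictionaries. The second is whether inputs smoother than $C^{1/(1-\alpha)}$ restore uniqueness for the signed power.

## APPENDIX

*Proof of Theorem 4.* We use two standard facts. First, a uniform unit vector $\phi\in\mathbb R^M$ and a fixed unit vector $v$ satisfy

$$\Pr(|\phi^Tv|\ge\theta)\le2e^{-M\theta^2/2}. \tag{17}$$

Second, for a fixed $S$ of size $s$ and $M\ge Cs$, we have $\Phi_S^T\Phi_S\succeq I/2$ with probability at least $1-2e^{-cM}$, where $C,c>0$ are absolute constants [19, Thm. 5.58].

1) Put $X=\frac2s\sum_{i<j}|W_{ij}|$, with indices in $S$. Then $\rho(|W_S|)\ge X$. For $i\ne j$, we have $\mathbb EW_{ij}^2=1/M$ and $\mathbb EW_{ij}^4\le3/M^2$. Hölder's inequality gives $\mathbb E|W_{ij}|\ge1/\sqrt{3M}$, and hence

$$\mathbb EX\ge\frac{s-1}{\sqrt{3M}}\ge3 .$$

By rotation invariance the summands are pairwise independent, so $\operatorname{Var}X\le2/M$. By Chebyshev's inequality and Lemma 1, $S$ is amplifying with probability at least $1-2/M$.

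On the event $\Phi_S^T\Phi_S\succeq I/2$, we have $\|h_S\|_2^2\le2s$. The other columns are independent of $h_S$. By (17), the probability that $\Phi_S$ is not injective or that $h_S$ fails (4) is at most

$$2e^{-cM}+2Ne^{-M/(4s)} .$$

This is at most $2/N$ when $M\ge Cs\ln N$ and $C$ is large enough.

2) By (17) and a union bound, $\max_{i,j}|W_{ij}|\le1/s$ except with probability $N^2e^{-M/(2s^2)}\le1/N$. In that case $\rho_s\le1$, and Lemmas 1 and 2 apply. ∎
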